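# From Laws to Periods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *random-propensities* method of Bacchus, Grove, Halpern, and Koller assigns degrees of belief by treating all possible sizes of each predicate as equally likely. We ask which numbers it can produce from knowledge that contains no numbers. We consider first-order knowledge bases and queries with unary predicates, constants, and equality, but no statistical assertions, and assume that the knowledge base has arbitrarily large finite models. In this setting the random-worlds and random-structures methods give only rational answers.

We show that the limiting random-propensities degree of belief always exists in this setting, and that linear programming determines whether it is 1. Its possible values are exactly the numbers in $[0,1]$ that are quotients of *periods*, in the sense of Kontsevich and Zagier. Each of them is already the belief in an atomic sentence given one universal sentence in one variable. As a result, deciding whether a degree of belief is $1/2$ is equivalent to deciding whether two periods are equal.

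## 1 Introduction

An agent often knows some general laws about its domain without knowing any statistics, and must still decide how strongly to believe the things that those laws leave open. Suppose that it wants a degree of belief in *Tall(Eric)*, and that its database is drawn from the following:

**A** All Californians are tall.

**B** All Californians are blond.

**C** All Californians surf.

Bacchus, Grove, Halpern, and Koller (BGHK92) study three ways of answering such a question by the principle of indifference. Two of them, random-worlds and random-structures, in effect count the kinds of individual that these laws permit. The third, random-propensities, was introduced in that paper and is the only one of the three that learns from samples. As the domain grows, the answers converge to the following values.

| Database | Random-worlds, random-structures | Random-propensities |
|---|---|---|
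| **A** | $2/3$ | $1$ |
| **A**, **B** | $3/5$ | $6/\pi^2$ |
| **A**, **B**, **C** | $5/9$ | $(\pi^2-6)/(6\zeta(3))$ |

The last column is derived in Section 2. It is not explained by the characterization in (BGHK92), which says that the method favors the proportions making the predicates most independent. As that paper notes, the characterization does not handle ties, and laws produce ties routinely: any population in which everyone is alike makes the predicates exactly independent.

The example raises three questions. We answer them for all first-order knowledge bases and queries over unary predicates and constants, provided that the knowledge base has arbitrarily large finite models.

**Certainty:** Database **A** makes the agent certain of something that it does not entail. When does this happen? We show that the limit always exists, and that it is 1 exactly when the query holds in all the preferred cases of a ranking computed by linear programs (Theorem 2).

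**Range:** Which numbers can appear in the last column? A *period* is a difference of volumes of bounded regions defined by polynomial inequalities with rational coefficients. We show that the degrees of belief are exactly the quotients of periods that lie in $[0,1]$ (Theorems 2 and 3). This is our main result. For instance, $1/\pi$, $\log 2$, and every algebraic number in $[0,1]$ is the belief in *Tall(Eric)* given some purely universal knowledge base that does not mention Eric.

**Comparison:** Can the agent tell whether a sentence and its negation are equally credible? We show that an algorithm for this exists if and only if equality of periods is decidable (Theorem 9). The latter question was raised by Kontsevich and Zagier (KZ01) and, as far as we know, is open.

The closest earlier work is that of Liogon'kiĭ (Lio69) and Grove, Halpern, and Koller (GHK96), who establish existence and computability of random-worlds limits given unary first-order knowledge. Koller and Halpern (KH96) study irrelevance and conditioning in first-order probabilistic logic. We know of no earlier determination of the random-propensities limits.

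Our upper bound uses the Newton-polyhedron analysis of Laplace integrals (Var76; Wat09; Lin17). That the constants in such expansions are periods is in line with (BB03; BW09). The converse is the harder direction, because a law has no numerical coefficients and its probability of holding of an individual is multilinear in the propensities. Flajolet, Pelletier, and Soria (FPS11) realize many particular constants by simple coin-flipping programs, whereas here the experiment is fixed and only the condition varies. Other tools are credited where they are used.

## 2 The Method

Fix unary predicates $P_1,\dots,P_k$ and constants $c_1,\dots,c_\ell$. A *world* is a structure for this vocabulary with domain $\{1,\dots,N\}$. The random-propensities distribution $\Pr^p_N$ gives equal probability to each tuple $(e_1,\dots,e_k)$ of predicate sizes, and equal probability to any two worlds with the same tuple. We write $\Pr^p_\infty(\varphi|KB)=\lim_N\Pr^p_N(\varphi|KB)$.

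Since $\int_0^1p^e(1-p)^{N-e}dp=1/\big((N+1)\binom Ne\big)$, the same distribution arises as follows. Choose *propensities* $p_1,\dots,p_k$ independently and uniformly from $I=[0,1]$. Let each individual satisfy each $P_i$ independently with probability $p_i$, and choose the constants uniformly. Given $p$, an individual lies in the *atom* $a\in\{0,1\}^k$ with probability
$$w_a(p)=\prod_ip_i^{a_i}(1-p_i)^{1-a_i}.$$

A *law* is a sentence $\forall x\,\psi(x)$, where $\psi$ is a Boolean combination of the $P_i(x)$. We identify the law with $\psi$ and write $Z_N(\psi)$ for its probability. Unused predicates do not affect $Z_N$, and laws with disjoint vocabularies are independent.

Suppose, for example, that $KB$ consists of the first $r$ of **A**–**C**. The number $j$ of Californians is uniform on $\{0,\dots,N\}$. Given $j$, the $r$ laws hold independently, each with probability $1/(j+1)$. Given $j$ and $KB$, Eric is not Californian with probability $1-j/N$, and in that case he is not tall with probability $1/(j+2)$. Hence
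$$\Pr\nolimits^p_N(\neg\mathit{Tall}(\mathit{Eric})|KB)=\frac{\sum_{j=0}^N(j+1)^{-r}(1-j/N)/(j+2)}{\sum_{j=0}^N(j+1)^{-r}}.$$
Letting $N\to\infty$ gives the table. We also see that $Z_N(\mathbf A)\sim(\log N)/N$.

A set or function is *semialgebraic* if it is definable in the ordered field of reals without parameters. We *present* a period by defining two bounded semialgebraic sets whose volumes have it as their difference. Periods are usually defined as absolutely convergent integrals of semialgebraic functions (KZ01). The definitions are effectively equivalent, because Viu-Sos (Viu21, Theorem 1.1) gives an algorithm that expresses any nonzero real period, up to sign, as the volume of a compact semialgebraic set. The periods form a ring containing the real algebraic numbers.

A *positive polynomial* is a polynomial with rational coefficients that is strictly positive on the closed cube $I^n$. We write $\mathbf 1$ for the all-ones vector.

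We twice use the standard *sector decomposition*. Given finitely many $\alpha_j\in\mathbb N^n$, divide $\mathbb R^n_{\ge0}$ into rational simplicial cones, on each of which one of the forms $\langle\alpha_j,\cdot\rangle$ is least. For a cone with integer generators $v_1,\dots,v_n$, substitute $\log x=\sum_i(\log z_i)v_i$ with $z\in I^n$. These are monomial maps, and their images partition $I^n$ up to a null set. If the $u_j$ are strictly positive on $I^n$, the substitution turns $\sum_jx^{\alpha_j}u_j(x)$ into $z^hU(z)$, where $h_i=\min_j\langle\alpha_j,v_i\rangle$ and $U$ is strictly positive on $I^n$.

## 3 Understanding the Method

We first show that every degree of belief is a quotient of periods. We then construct a law for each such quotient.

### 3.1 Characterizing the Beliefs

The following is a version of the Newton-polyhedron estimate. We prove it because we need the form of the constant.

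**Proposition 1:** *Let $F=\sum_jx^{\alpha_j}u_j$ be a nonempty finite sum, where the $\alpha_j\in\mathbb N^n$ are nonzero and the $u_j$ are positive polynomials, and suppose $F\le1$ on $I^n$. Let $u$ be a positive polynomial and $\beta\in\mathbb Z_{>0}^n$. Let $\lambda$ be the minimum of $\langle\beta,y\rangle$ subject to $y\ge0$ and $\langle\alpha_j,y\rangle\ge1$ for all $j$, and let $d$ be the dimension of the set of minimizers. Then*
$$\int_{I^n}x^{\beta-\mathbf 1}u\,(1-F)^N\,dx\sim C\,\Gamma(\lambda)\,N^{-\lambda}(\log N)^d,$$
*where $C$ is a positive period for which we can compute a presentation.*

**Proof:** On one sector the integral is $\int z^{b-\mathbf 1}W(1-z^hU)^Ndz$, where $b_i=\langle\beta,v_i\rangle>0$, $h\neq0$, and $U,W$ are positive polynomials. Let $\mu=\min_i b_i/h_i$, let $J$ be the set of indices attaining it, and put $e=|J|-1$. Restricted to this cone, the linear program has value $\mu$ and an $e$-dimensional set of minimizers.

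Let $z'$ denote the variables outside $J$, and put
$$m=\prod_{i\notin J}z_i^{h_i},\qquad \Phi(z')=\prod_{i\notin J}z_i^{b_i-\mu h_i-1}.$$
The function $\Phi$ is integrable. Put $t=Nz^h$ and $L=\log(Nm/t)$. For $i\in J$ write $z_i^{h_i}=\exp(-L\sigma_i)$, so that $\sigma$ ranges over the standard simplex, of volume $1/e!$. The sector integral becomes
$$\frac{N^{-\mu}}{\prod_Jh_i}\int_{0<t<Nm}\Phi(z')\,t^{\mu-1}L^e\,W\,(1-tU/N)^N\,dt\,d\sigma\,dz'.$$

After division by $(\log N)^e$, the integrand is at most a constant times $\Phi(z')t^{\mu-1}(1+|\log t|)^e\exp(-t\min U)$. For interior $\sigma$, the variables $z_J$ tend to 0. By dominated convergence, the sector integral is asymptotic to
$$\frac{\Gamma(\mu)N^{-\mu}(\log N)^e}{e!\prod_Jh_i}\int\Phi(z')\,(WU^{-\mu})\big|_{z_J=0}\,dz'.$$
Since $\mu$ is rational, the last integral is a positive period. The dominant sectors are those with $\mu=\lambda$ and $e=d$, and we add their contributions. ∎

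To apply this to sentences $KB$ and $\varphi$, we use model descriptions, as in (GHK96). Let $q\ge1$ bound the quantifier ranks of both sentences. A *description* $D$ specifies which constants are equal and which atom each lies in. For each atom $a$ it also gives the number $n_a\in\{0,\dots,q\}$ of unnamed individuals in $a$, with $q$ meaning "at least $q$". By the usual Ehrenfeucht–Fraïssé argument, $D$ decides both sentences.

Let $\nu_a$ be the number of named individuals in $a$. Put $M=\sum_a(\nu_a+n_a)$ and $L=\{a:n_a=q\}$. For large $N$, the descriptions that occur are exactly those with $L\ne\emptyset$.

A *case* is a pair $(D,v)$ with $v\in L$. We attach to it a linear program in nonnegative variables $y_1,\dots,y_k$ and $r_a$ $(a\in L)$. Writing $\delta(a)=\sum_{i:a_i\ne v_i}y_i$, it is
$$\text{minimize}\quad\sum_iy_i+\sum_a(\nu_a+n_a)\delta(a)+q\sum_{a\in L}r_a$$
$$\text{subject to}\quad\delta(a)\ge1\ \ (a\notin L),\qquad\delta(a)+r_a\ge1\ \ (a\in L).$$
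Intuitively, $p_i$ is at distance about $N^{-y_i}$ from $v_i$, so that atom $a$ has probability about $N^{-\delta(a)}$.

Let $\lambda$ be the value of the program and $d$ the dimension of its set of minimizers. Among the cases whose description implies $KB$, the *preferred* ones are those that minimize $\lambda-M$ and, subject to that, maximize $d$.

**Theorem 2:** *Let $KB$ and $\varphi$ be first-order sentences over unary predicates, constants, and equality, and suppose that $KB$ has arbitrarily large finite models. For each preferred case we can compute a presentation of a positive period $C_{D,v}$ such that*
$$\Pr\nolimits^p_\infty(\varphi|KB)=\frac{\sum_{(D,v)\text{ preferred},\ D\models\varphi}C_{D,v}}{\sum_{(D,v)\text{ preferred}}C_{D,v}}.$$
*In particular, the limit exists and is a quotient of periods. It is 1 if and only if $\varphi$ holds in every preferred case, and this is decidable.*

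**Proof:** We use the integral form of multinomial tail probabilities (OS65). Given $p$, divide $I$ into intervals of lengths $w_a$, and choose the atom of each unnamed individual by dropping a uniform point. For $a\in L$, let $t_aw_a$ be the distance of the $q$th point in interval $a$ from that interval's left end. Once the $M$ named or counted individuals are placed, the other $N-M$ must avoid a set of measure
$$F=\sum_{a\notin L}w_a+\sum_{a\in L}t_aw_a\le1.$$
Hence, with $1/\gamma_D=((q-1)!)^{|L|}\prod_{a\notin L}n_a!$,
$$\Pr\nolimits^p_N(D)=\gamma_D\frac{N!}{(N-M)!\,N^\ell}\int\prod_aw_a^{\nu_a+n_a}\prod_{a\in L}t_a^{q-1}\,(1-F)^{N-M}\,dt\,dp.$$

Cut the cube of propensities into $2^k$ subcubes, one at each corner $v$, and use the coordinates $x_i=2|p_i-v_i|$ there. Then $w_a$ is $\prod_{i:a_i\ne v_i}x_i$ times a positive polynomial.

If $v\notin L$, then $F\ge w_v\ge2^{-k}$, and the contribution is exponentially small. If $v\in L$, Proposition 1 applies in the variables $(x,t)$, and its linear program is that of $(D,v)$. The contribution is then asymptotic to a positive period times $\Gamma(\lambda)N^{M-\ell-\lambda}(\log N)^d$.

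Thus the preferred cases dominate $\Pr^p_N(KB)$. Their values of $\lambda$ are positive rationals that differ by integers, so their factors $\Gamma(\lambda)$ have rational ratios. Cancelling one such factor gives the formula. ∎

### 3.2 Realizing the Beliefs

The integrals in Theorem 2 look very special, and the example suggests that they might yield only zeta values and their relatives. In fact they yield everything that the theorem allows.

**Theorem 3:** *Given presentations of positive periods $A_1$ and $A_2$, we can compute a law $KB$, containing a predicate $Q$, such that*
$$\Pr\nolimits^p_\infty(Q(c)|KB)=\frac{A_1}{A_1+A_2}.$$
*Consequently, every quotient of periods in $[0,1]$ is the degree of belief in an atomic sentence given a law.*

For the second statement, write a quotient in $(0,1)$ as $A/A'$ with $0<A<A'$, and take $A_1=A$ and $A_2=A'-A$. The laws $\neg Q(x)$ and $Q(x)$ give 0 and 1.

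We prove the first statement in five steps. The first three build laws from integrals of rational functions over a cube. The last two put an arbitrary period in that form.

**1) Competing laws:** A single law can make the agent choose among several others, in proportion to their probabilities.

**Proposition 4:** *Suppose $Z_N(\psi_b)\sim C_bN^{-\tau}(\log N)^d$ for $b=1,\dots,B$, where $C_b>0$ and $\tau,d$ are given nonnegative integers. Let $Y\subseteq\{1,\dots,B\}$. We can compute a law $KB$ with $\Pr^p_\infty(Q(c)|KB)=\sum_{b\in Y}C_b\big/\sum_bC_b$.*

**Proof:** Put $K=B+\tau+2$. Take fresh predicates $Q$ and $L_{b,j}$, for $1\le b\le B$ and $1\le j\le K$. Let the *label* $\theta_b(x)$ say that $L_{b,1},\dots,L_{b,K}$ hold of $x$, that no other $L$-predicate does, and that $Q(x)$ holds if and only if $b\in Y$. Let $KB$ be $\forall x\bigvee_b(\theta_b(x)\wedge\psi_b(x))$.

The models of $KB$ in which everyone has label $b$ have probability $(N+1)^{-BK-1}Z_N(\psi_b)$. They satisfy $Q(c)$ exactly when $b\in Y$.

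In any other model, the numbers $(n_1,\dots,n_B)$ of individuals with each label include one strictly between 0 and $N$. The probability of a given such tuple is at most
$$(N+1)^{-BK-1}\binom N{n_1,\dots,n_B}\prod_b\binom N{n_b}^{-K}\le(N+1)^{-BK-1}N^{1-K},$$
because the multinomial coefficient is at most $\prod_b\binom N{n_b}$. There are at most $(N+1)^B$ tuples, and $(N+1)^BN^{1-K}=o(N^{-\tau})$. So these models are negligible. ∎

**2) Laws from subspaces:** We next find a supply of constants $C_b$. For a finite set $E$, a rational subspace $V\subseteq\mathbb R^E$, and $s\in\mathbb Q_{>0}^E$, put
$$J(V,s)=\int_V\exp\sum_{e\in E}\big(s_e\xi_e-\exp\xi_e\big)\,d\xi.$$
The integrand decays exponentially in $|\xi|$. Measures on rational subspaces are normalized by any rational basis, and $\doteq$ denotes equality up to a computable positive rational factor.

Let $W$ be the set of nonzero $\chi\in V\cap\{0,1\}^E$ for which $\langle s,\chi\rangle$ is an integer. Call $(V,s)$ *admissible* if $W$ spans $V$, $\mathbf 1\in W$, and no two coordinates are identically equal on $V$.

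**Proposition 5:** *If $(V,s)$ is admissible, we can compute a law $\psi$ with $Z_N(\psi)\sim CN^{-\tau}(\log N)^d$, where $C\doteq J(V,s)$, $\tau=\langle s,\mathbf 1\rangle$, and $d=|W|-\dim V$.*

**Proof:** For $\chi\in W$, let $S_\chi(x)$ be a disjunction of $\beta_\chi=\langle s,\chi\rangle$ fresh predicates. Put
$$T_e(x)=\bigwedge_{\chi:\chi_e=1}S_\chi(x),\qquad\psi(x)=\bigwedge_{e\in E}\neg T_e(x).$$
Let $r_\chi$ be the probability of $S_\chi(x)$ given the propensities. Since $1-r_\chi$ is a product of $\beta_\chi$ uniform variables, $r_\chi$ has density $(-\log(1-r))^{\beta_\chi-1}/(\beta_\chi-1)!$. The $r_\chi$ are independent, and $Z_N(\psi)$ is the expectation of $(1-F(r))^N$, where $F(r)$ is the probability of $\bigvee_eT_e(x)$.

This integrand is nonincreasing in each $r_\chi$. Restricting each density to $[0,1/2]$ gives a lower bound for $Z_N$. Adding 4 on $[1/4,1/2]$ to each restricted density gives an upper bound. It therefore suffices to treat weights $r^{\beta_\chi-1}\omega_\chi(r)/(\beta_\chi-1)!$, where $\omega_\chi$ is bounded and tends to 1 at 0, and to obtain an answer independent of the $\omega_\chi$.

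Put $y_\chi=-\log r_\chi$, and define the surjection $A:\mathbb R^W\to V$ by $Ay=\sum_\chi y_\chi\chi$. Then $\prod_\chi r_\chi^{\beta_\chi-1}dr=\exp(-\langle s,Ay\rangle)\,dy$.

The set $\Pi=\{\eta\ge0:A\eta=\mathbf 1\}$ is a bounded rational polytope. Since $W\setminus\{\mathbf 1\}$ is closed under $\chi\mapsto\mathbf 1-\chi$, the sum of all the vectors in $W$ is a positive multiple of $\mathbf 1$. So $\Pi$ contains a strictly positive point and has dimension $d$.

Fix a rational linear right inverse $B$ of $A$, and substitute
$$y=(\log N)\eta-B\xi,\qquad A\eta=\mathbf 1,\quad\xi\in V.$$
Now $T_e(x)$ has probability $\exp(\xi_e)/N$. Up to a fixed positive rational factor, our integral is
$$N^{-\tau}(\log N)^d\iint_{y\ge0}\exp\langle s,\xi\rangle\,(1-F)^N\prod_\chi\omega_\chi\ d\eta\,d\xi.$$

Fix $\xi$ and $\eta$. If $\eta\notin\Pi$, the condition $y\ge0$ eventually fails. If $\eta$ is strictly positive, it eventually holds and every $r_\chi$ tends to 0. For $e\ne e'$, some $S_\chi$ occurs in just one of $T_e$ and $T_{e'}$, so $T_e\wedge T_{e'}$ has probability $o(1/N)$. Therefore $NF\to\sum_e\exp\xi_e$. The remaining $\eta$ form a null set.

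For domination, note that $y\ge0$ and $Ay=(\log N)\mathbf 1-\xi$ force $y_\chi\le\log N+|\xi|$. This confines $\eta$ to a ball of radius $O(1+|\xi|)$, uniformly for $N\ge3$. Also $(1-F)^N\le\exp(-|E|^{-1}\sum_e\exp\xi_e)$, so the integrand decays exponentially in $|\xi|$, uniformly in $N$. The double integral thus tends to $\operatorname{vol}(\Pi)J(V,s)$, and $\operatorname{vol}(\Pi)$ is a computable positive rational. ∎

**3) Removing the numbers:** A general integrand involves coefficients and powers, while an admissible pair allows only zeros and ones. The central observation is that Gauss's multiplication formula removes both at once. It trades one term with a large integer coefficient for many terms with coefficient 1, and an exponent can then be recorded as a fraction of those terms.

We use the formula in an integral form that goes back to Liouville. For each integer $d\ge2$ there is $\kappa_d>0$ such that, for almost every real $\xi$,
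$$\int_{\eta_0+\dots+\eta_{d-1}=0}\exp\sum_{j=0}^{d-1}\Big(\frac jd(\xi+\eta_j)-\exp(\xi+\eta_j)\Big)d\eta=\kappa_d\exp(-d\exp\xi).\tag{1}$$
To check this, multiply by $\exp(s\xi)$ with $s>0$ and integrate over $\xi$. The left side gives a constant times $\prod_j\Gamma((s+j)/d)$, and the right side gives $\kappa_dd^{-s}\Gamma(s)$. Gauss's formula says that these agree for a suitable $\kappa_d$, and uniqueness of Laplace transforms gives (1).

**Proposition 6:** *Given positive polynomials $f,g_1,g_2$ on $I^n$, we can compute a law $KB$ with*
$$\Pr\nolimits^p_\infty(Q(c)|KB)=\int_{I^n}\frac{g_1}f\Big/\int_{I^n}\frac{g_1+g_2}f.$$

**Proof:** *An exponential integral.* The Bernstein coefficients of a fixed polynomial, in degree $D$ in each variable, differ from its values at the grid points by $O(1/D)$. Choose $D\ge1$ so that all these coefficients are positive for $f,g_1,g_2$.

Let $\mathcal M$ be the set of monomials of degree exactly $D$ in each of the pairs $(u_1,v_1),\dots,(u_n,v_n)$. Substitute $u_j/(u_j+v_j)$ for the $j$th variable. This turns $g_i/f$ into $G_i/F$, where $F$ and $G_i=\sum_mG_{i,m}m$ contain every $m\in\mathcal M$ with a positive integer coefficient.

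If $u,v$ are independent standard exponential variables, then $u/(u+v)$ is uniform. Also $1/F=\int_0^\infty\exp(-tF)\,dt$. So, with $H=\sum_j(u_j+v_j)+tF$,
$$\int_{I^n}\frac{g_i}f=\sum_{m\in\mathcal M}G_{i,m}X_m,\qquad X_m=\int_{\mathbb R_{>0}^{2n+1}}m\exp(-H)\,du\,dv\,dt.\tag{2}$$

Write $z=(u,v,t)$ and $H=\sum_ac_az^{\alpha_a}$. Let $V$ be the image of the injective linear map $\log z\mapsto(\langle\alpha_a,\log z\rangle)_a$. It contains $\mathbf 1$, as we see by taking $\log u_j=\log v_j=1$ and $\log t=1-nD$.

For each $m$ there are positive rationals $s_a$ with
$$m\prod_iz_i=\prod_a(z^{\alpha_a})^{s_a},\qquad\sum_as_a=2n+1.$$
To find them, give the monomials of $tF$ positive weights that sum to 1 and are nearly concentrated on $tm$. The weights then required for $u_j$ and $v_j$ are close to 1 and sum to 2.

Put $K=D+1$ and $d_a=Kc_a$. Passing to logarithms and translating by $(\log K)\mathbf 1$ gives
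$$X_m\doteq\int_V\exp\sum_a\big(s_a\xi_a-d_a\exp\xi_a\big)\,d\xi.$$

*Splitting the terms.* Replace coordinate $a$ by a block of coordinates $(a,j)$, for $0\le j<d_a$. Put $s'_{a,j}=(s_a+j)/d_a$, and let $V'$ consist of the vectors whose block averages form a vector of $V$. Applying (1) in each block gives
$$J(V',s')\doteq X_m\prod_a\kappa_{d_a}.$$

We claim that $V'$ is spanned by its 0–1 vectors. Any vector with exactly $c_a$ ones in each block $a$ has averages $\mathbf 1/K$, and so lies in $V'$. Since $0<c_a<d_a$, differences of these vectors span all the vectors with zero block averages. For each variable $z_i$, a vector with $c_a\alpha_{a,i}$ ones in each block $a$ exists, since $\alpha_{a,i}\le D$. Its averages are $(\alpha_{a,i})_a/K$, and these span $V$. This proves the claim.

*Making the weights integral.* Let $r\ge2$ be a common denominator of all the $s'_{a,j}$, for all $m$. The total $\langle s',\mathbf 1\rangle=2n+1+\sum_a(d_a-1)/2$ does not depend on $m$. Choose an integer $T>r$ such that $\langle s',\mathbf 1\rangle+T/r$ is an integer. Let $V''=V'\oplus\mathbb R^T$, and let $s''$ extend $s'$ by $1/r$ on each new coordinate.

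Every 0–1 vector of $V'$ extends to one of integer weight. The 0–1 vectors supported on exactly $r$ of the new coordinates have weight 1 and span $\mathbb R^T$. The vector $\mathbf 1$ lies in $V''$ and has integer weight. Differences within a block, together with the new unit vectors, separate all coordinates. So $(V'',s'')$ is admissible, and
$$J(V'',s'')\doteq\kappa X_m,\qquad\kappa=\Gamma(1/r)^T\prod_a\kappa_{d_a},$$
where $\kappa$ does not depend on $m$.

*Assembling the law.* Proposition 5 gives laws $\psi_m$ with
$$Z_N(\psi_m)\sim\rho_m\kappa X_mN^{-\tau_m}(\log N)^{e_m},$$
for computable positive rationals $\rho_m$ and nonnegative integers $\tau_m,e_m$. Conjoining a copy of **A** in fresh predicates multiplies $Z_N$ asymptotically by $(\log N)/N$. Conjoining $\neg P(x)$ for a fresh $P$ multiplies it by $1/(N+1)$. We use the first operation to equalize the $e_m$, and then the second to equalize the $\tau_m$.

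Choose a positive integer $R$ that makes every $RG_{i,m}/\rho_m$ an integer. List that many copies of $\psi_m$ for each pair $(i,m)$, and apply Proposition 4, with $Y$ the copies for which $i=1$. By (2), the resulting belief is the required ratio. ∎

**4) Cutting into cubes:** It remains to express periods by rational integrands with no poles on the cube. Ayoub (Ayo14) describes periods by algebraic integrands on cubes. We need an effective statement of this kind, and derive one by Jung's projection method.

Call a function on $I^n$ *Nash* if it is semialgebraic and extends analytically to a neighborhood of $I^n$. Call it *normal* if it is zero or has the form $x^\alpha u$, with $\alpha\in\mathbb N^n$ and $u$ Nash and nowhere zero.

If a product of Nash functions is normal and nonzero, then each factor is normal. To see this, divide each factor by the largest possible power of each coordinate. The product of the quotients does not vanish identically on any facet $x_i=0$, and so has no zeros at all.

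A *cubulation* of $S\subseteq\mathbb R^n$ is a finite family of Nash maps $I^n\to\mathbb R^n$ that take the open cube diffeomorphically onto disjoint subsets of $S$, covering $S$ up to a null set.

We use the Abhyankar–Jung theorem (see (PR12)) in the following form. Suppose a monic polynomial of degree $d$ has coefficients analytic at $0\in\mathbb C^n$, and its discriminant is a monomial in $x_1,\dots,x_j$ times a unit. Then its roots are convergent power series in $x_1^{1/d!},\dots,x_j^{1/d!},x_{j+1},\dots,x_n$.

**Proposition 7:** *Given finitely many bounded semialgebraic functions on a bounded semialgebraic set $S\subseteq\mathbb R^n$, there is a cubulation of $S$ under which each of them pulls back, on every open cube, to a normal function.*

**Proof:** We use induction on $n$. The case $n=0$ is trivial.

*Polynomials.* Suppose first that the functions are nonzero polynomials. Let $f$ be the product of these and of the nonzero polynomials in a quantifier-free definition of $S$. After a rational linear change of coordinates and a scaling, $f(x,y)$ is monic in the last variable $y$. Enclose $S$ in a box $B\times(-M,M)$, where the integer $M$ exceeds the moduli of all the roots over $B$.

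Write the roots, in lexicographic order, as $a_j(x)+ib_j(x)$, and include $\pm M$ among the $a_j$. By induction, cubulate $B$ so that all the $a_j$, $b_j$, and $a_j-a_l$ become normal. Over each open cube the $a_j$ then have a fixed order. For consecutive distinct $a<a'$, parametrize the two halves of the band between them by
$$y=a+t(a'-a)/2\qquad\text{and}\qquad y=a'-t(a'-a)/2,\qquad t\in I.$$

On the first half, $|y-a_j|$ equals either $(a-a_j)+t(a'-a)/2$ or $(a_j-a')+(1-t/2)(a'-a)$. The second half is symmetric. So $f^2=\prod_j((y-a_j)^2+b_j^2)$, with the product taken over the roots, is a sum of nonnegative normal functions. Sector decomposition makes it normal, and with it all its factors. The polynomials defining $S$ now have constant signs on each open cube, and we keep the cubes that map into $S$.

*General functions.* Let $h$ be one of the given functions. It satisfies $h\,P(x,h)=0$ for some squarefree rational polynomial $P(x,y)$ of degree $d\ge1$ in $y$ and not divisible by $y$. It is also continuous outside the zero set of some nonzero polynomial. By the first part, we can make that polynomial normal, together with the leading coefficient $c$, the constant coefficient, and the discriminant of $P$. We do this for all the given functions at once.

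On each open cube, $h$ is now continuous and $P(x,0)\neq0$. By connectedness, $h$ is either identically zero or everywhere a root of $P$. In the second case $ch$ is a root of the monic polynomial $c^{d-1}P(x,y/c)$, whose discriminant and constant term are normal and nonzero.

Substitute $x_i^{d!}$ for each $x_i$, using the largest $d$ that occurs. By the Abhyankar–Jung theorem, the roots are now analytic near every point of $I^n$. They are distinct on the open cube, so $ch$ locally coincides with one of them and is therefore Nash. It divides the constant term, so it is normal. Finally, $h=(ch)/c$ is a Laurent monomial times a unit. Since $h$ is bounded, no exponent is negative. ∎

**5) Rational integrands:** Cauchy's formula turns algebraic integrands into rational ones. This device is familiar from the theory of diagonals (Fur67; DL87).

We need the following local fact, which comes from the standard form of étale extensions (see (DL87)). Let $h$ be analytic near $p\in\mathbb R^n$ and algebraic over $\mathbb R(x)$. Then there are real polynomials $B,C,G$ and an analytic germ $u$, with $u(p)=0$, such that
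$$h(x)=\frac{B(x,u(x))}{C(x,u(x))},\quad G(x,u(x))=0,\quad\partial_uG(p,0)\ne0,\quad C(p,0)\ne0.$$

**Proposition 8:** *Given presentations of positive periods $A_1,A_2$, we can compute $n$ and positive polynomials $f,g_1,g_2$ on $I^n$ with $\pi^2A_i=\int_{I^n}g_i/f$.*

**Proof:** Let $\mathcal R$ be the set of integrals $\int_{I^n}g/f$, for any $n$, where $g$ is a rational polynomial and $f$ a positive one. Adding dummy variables and taking common denominators shows that $\mathcal R$ is a $\mathbb Q$-vector space. We first show that $\pi^2\operatorname{vol}(S)\in\mathcal R$ for every bounded semialgebraic $S$.

By Proposition 7, $\operatorname{vol}(S)$ is a sum of integrals of Nash functions $h=|\det D\phi|$, one for each map $\phi$ of a cubulation. By the local fact and compactness, we can divide the cube into equal closed subcubes, each with polynomials $B,C,G$ and a closed rational square $\Sigma\subset\mathbb C$, such that for all $x$ in the subcube:

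($*$) $C(x,\cdot)$ has no zero in $\Sigma$; $G(x,\cdot)$ has exactly one zero $u$ in $\Sigma$, which is simple and interior; and $h(x)=B(x,u)/C(x,u)$.

This is a first-order condition on the coefficients of $B,C,G$, so we may take them to be real algebraic. By the residue theorem,
$$2\pi i\,h(x)=\oint_{\partial\Sigma}\frac BC\,\frac{\partial_uG}G\,du.$$
Parametrize the four sides linearly and take imaginary parts. We get $\pi h(x)=\int_0^1\rho(x,t)\,dt$, where $\rho$ is a rational function whose denominator has no zero on the subcube times $I$. Its coefficients lie in $\mathbb Q(\theta)$ for some real algebraic $\theta$.

Write $\rho(x,t)=\tilde\rho(x,t,\theta)$, where $\tilde\rho$ is obtained by expressing each coefficient as a rational polynomial in $\theta$. Let $\mu$ be the minimal polynomial of $\theta$. On a sufficiently small rational square around $\theta$, we have
$$2\pi i\,\rho(x,t)=\oint\tilde\rho(x,t,z)\,\frac{\mu'(z)}{\mu(z)}\,dz.$$
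Treating this integral in the same way, and rescaling the subcubes, gives $\pi^2\operatorname{vol}(S)\in\mathcal R$.

This representation can be computed. Its derivation uses only ($*$) and the fact that the $\phi$ are semialgebraic $C^1$ maps, taking the open cube diffeomorphically onto disjoint subsets of $S$ whose complement in $S$ has empty interior. Tarski's decision procedure checks these properties for any candidate data. Suitable data exist, so enumeration finds them.

We now have $\pi^2A_i=\int g_i/f$ with a common positive $f$, and must make $g_i$ positive. The continuous function $\pi^2A_i-g_i/f$ has integral zero. It can therefore be approximated uniformly, to within less than $\pi^2A_i$, by a rational polynomial $e_i$ with integral zero. Then $g_i+fe_i$ is positive and gives the same integral. Enumeration again finds a suitable $e_i$. ∎

Theorem 3 follows by applying Proposition 6 to the polynomials of Proposition 8, since the factor $\pi^2$ cancels.

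## 4 Understanding the Alternatives

How do the three methods compare on unary first-order knowledge? For random-worlds, the limits are rational and can be computed exactly (GHK96). The same holds for random-structures over a finite vocabulary. There the tuple of atom sizes is uniform, so the probability of each description is eventually an explicit rational function of $N$ with rational coefficients. An agent using either method can always tell whether two hypotheses are tied. For random-propensities we have the following instead.

**Theorem 9:** *Each of the following problems is computably many-one reducible to the others.*

*(a) Given $KB$ and $\varphi$ as in Theorem 2, decide whether $\Pr^p_\infty(\varphi|KB)=1/2$.*

*(b) Given a law $KB$ that is satisfiable, decide whether $\Pr^p_\infty(Q(c)|KB)=1/2$.*

*(c) Given presentations of two periods, decide whether they are equal.*

**Proof:** A satisfiable law has models of every size, so (b) is a special case of (a). Theorem 2 reduces (a) to (c): we compare the sum of the $C_{D,v}$ over the preferred cases satisfying $\varphi$ with the sum over the other preferred cases.

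For (c), the equation $\operatorname{vol}S_1-\operatorname{vol}S_2=\operatorname{vol}S_3-\operatorname{vol}S_4$ holds if and only if the positive periods $1+\operatorname{vol}S_1+\operatorname{vol}S_4$ and $1+\operatorname{vol}S_2+\operatorname{vol}S_3$ are equal. Theorem 3 turns this into an instance of (b). ∎

Our results do not cover statistical assertions or non-unary predicates. We also have no useful bound on the size of the law in Theorem 3, and its clauses can be very long. The example in the introduction reaches $\pi^2$ and $\zeta(3)$ with two literals per clause. We do not know whether some fixed clause length suffices for all quotients of periods.

In conclusion, the choice of what to be indifferent about matters even when the agent has no statistics. On unary first-order knowledge, indifference over worlds or structures reduces to counting. Indifference over propensities gives a notion of certainty that is governed by linear programming, and intermediate degrees of belief that range over all the quotients of periods between 0 and 1.

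## References

(Ayo14) J. Ayoub. Periods and the conjectures of Grothendieck and Kontsevich–Zagier. *Newsletter of the European Mathematical Society*, 91:12–18, 2014.

(BGHK92) F. Bacchus, A. J. Grove, J. Y. Halpern, and D. Koller. From statistics to beliefs. In *Proceedings of AAAI-92*, pages 602–608, 1992.

(BB03) P. Belkale and P. Brosnan. Periods and Igusa zeta functions. arXiv:math/0302090, 2003.

(BW09) C. Bogner and S. Weinzierl. Periods and Feynman integrals. *Journal of Mathematical Physics*, 50:042302, 2009.

(DL87) J. Denef and L. Lipshitz. Algebraic power series and diagonals. *Journal of Number Theory*, 26:46–67, 1987.

(FPS11) P. Flajolet, M. Pelletier, and M. Soria. On Buffon machines and numbers. In *Proceedings of SODA*, 2011. arXiv:0906.5560.

(Fur67) H. Furstenberg. Algebraic functions over finite fields. *Journal of Algebra*, 7:271–277, 1967.

(GHK96) A. J. Grove, J. Y. Halpern, and D. Koller. Asymptotic conditional probabilities: the unary case. *SIAM Journal on Computing*, 25(1):1–51, 1996.

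(KH96) D. Koller and J. Y. Halpern. Irrelevance and conditioning in first-order probabilistic logic. In *Proceedings of AAAI-96*, 1996.

(KZ01) M. Kontsevich and D. Zagier. Periods. In *Mathematics Unlimited: 2001 and Beyond*. Springer, Berlin, 2001.

(Lin17) S. Lin. Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals. *Journal of Algebraic Statistics*, 8, 2017. arXiv:1003.5338.

(Lio69) M. I. Liogon'kiĭ. On the conditional satisfiability ratio of logical formulas. *Mathematical Notes*, 6:856–861, 1969.

(OS65) I. Olkin and M. Sobel. Integral expressions for tail probabilities of the multinomial and negative multinomial distributions. *Biometrika*, 52:167–179, 1965.

(PR12) A. Parusiński and G. Rond. The Abhyankar–Jung theorem. *Journal of Algebra*, 365:29–41, 2012.

(Var76) A. N. Varchenko. Newton polyhedra and estimation of oscillating integrals. *Functional Analysis and Its Applications*, 10:175–196, 1976.

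(Viu21) J. Viu-Sos. A semi-canonical reduction for periods of Kontsevich–Zagier. *International Journal of Number Theory*, 17, 2021. arXiv:1509.01097.

(Wat09) S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.
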